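# Stable Classification of Quadratically Rigid Abnormal Extrema in Non-linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

A feasible point of a smooth non-linear programming problem is quadratically rigid if the violation of the constraints grows at least quadratically near it. The abnormal second-order sufficient condition implies this property, but not conversely. For equality constraints of corank $k\ge2$, such a point is described by a homogeneous quadratic map $\mathbb R^n\to\mathbb R^k$ without nontrivial zeros. We classify these maps stably, that is, up to deformation and a standard addition of auxiliary variables and equations. The classes correspond bijectively to the elements of a stable cohomotopy group of $\mathbb RP^{n-1}$. We find the least index of the Hessian of the Lagrange function in each class; the sufficient condition occurs in the zero class only. We deduce that every stable homotopy class of spheres of positive stem is represented, in sufficiently many variables, by a homogeneous quadratic map without nontrivial zeros. This answers a question of Baum.

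**Key words:** nonlinear programming, abnormal extremum, rigidity, quadratic maps, stable homotopy groups

## 1 Introduction

A feasible point of the problem of non-linear programming (NLP)

$$f(x)\to\min,\qquad H(x)=0,\qquad G(x)\le0 \tag{1}$$

is *rigid* if it is isolated in the feasible set. It is then a local minimum for every $f$. Agrachev and Sarychev [3] connected rigidity with second-order conditions for abnormal extrema, that is, for multipliers whose component at $f$ is zero. Sarychev and Tchemisova [14] treated mixed constraints. They assume that one strictly complementary abnormal multiplier makes the Hessian of the Lagrange function positive definite on the kernel of the linearized constraints. They prove that the violation of the constraints is then bounded below by a positive multiple of the squared distance to the point. We call this estimate *quadratic rigidity*.

Which other quadratically rigid points exist, and how far are they from those detected by the sufficient condition? For equality constraints this is a question about quadratic maps $Q:\mathbb R^n\to\mathbb R^k$ which vanish only at the origin. If $k=1$, or if $k=2$ and $n\ge3$, some linear combination of the components of such a map is positive definite [9]. The case of more forms appears among the problems collected in [10].

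The Hopf map

$$\mathbb C^2\to\mathbb R\times\mathbb C,\qquad (z_1,z_2)\mapsto(|z_1|^2-|z_2|^2,\ 2z_1\bar z_2),$$

shows what else can happen. The origin is its only zero, yet no combination of its components is definite. Moreover, no small perturbation of the equations removes all nearby solutions, because the induced map $S^3\to S^2$ is not null-homotopic. The topology of quadratic maps has been studied from this point of view by Agrachev [1] and by Agrachev and Lerario [2]. For the related question of stable surjectivity see [5].

The same maps were considered earlier in topology. Baum [8] asked in 1967 whether the stable homotopy groups of spheres can be realized by quadratic maps, and realized the image of the $J$-homomorphism. The classical source of examples is the Hopf construction $(\|x\|^2-\|y\|^2,B(x,y))$ on a nonsingular bilinear map $B$; see Wood [15] and Lam [13]. Al-Sabti and Bier [4] showed that some stable classes cannot be obtained in this way.

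We classify quadratically rigid points *stably*: besides deformations, we allow the addition of auxiliary variables, together with as many equations, in a way that leaves the feasible set unchanged. Section 2 gives a complete invariant, shows that all its values occur after such additions, and computes from it the least attainable index of the Hessian. Active inequalities with strict complementarity contribute only the trivial case, so the substance lies in the equalities. Section 3 answers Baum's question affirmatively in every positive stem.

The main step is Proposition 1, which lowers the degree of an even map to two while keeping it homogeneous and free of nontrivial zeros. Lowering a degree by adding variables is the idea of the Atiyah–Bott proof of periodicity [6]. Suspension by Clifford multiplication is also classical: it underlies the periodicity of stunted projective spaces (see [7]), and, as far as we recall, its use for quadratic maps goes back to [8]. The one deep result we use is the Kahn–Priddy theorem [11, 12], in Section 3.

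## 2 Quadratically Rigid Points of NLP Problem: Stable Classification

Let $H:\mathbb R^m\to\mathbb R^s$ and $G=(g_1,\dots,g_t):\mathbb R^m\to\mathbb R^t$ in (1) be of class $C^2$. We place the feasible point at the origin and discard the inactive inequalities, so that $H(0)=0$ and $G(0)=0$. All norms are Euclidean. The origin is *quadratically rigid* if for some $\delta>0$ and all small $x$

$$\max\{\|H(x)\|,g_1(x),\dots,g_t(x)\}\ge\delta\|x\|^2. \tag{2}$$

An *abnormal multiplier* is a pair $(\lambda,\mu)\ne0$ with $\mu\ge0$ such that $\mathcal L=\lambda H+\mu G$ has $\mathcal L'(0)=0$. Put $M=\operatorname{Ker}H'(0)\cap\operatorname{Ker}G'(0)$. The sufficient condition for (2) obtained in [14] is:

**(D)** there is an abnormal multiplier with all $\mu_j>0$ for which $\mathcal L''(0)$ is positive definite on $M$.

Suppose first that $t\ge1$, that (2) holds, and that some abnormal multiplier has all $\mu_j>0$. Replace each $g_j$ by $g_j+\tau\|x\|^2$, $\tau\ge0$. This preserves (2) and the multiplier, and adds $2\tau(\sum_j\mu_j)\|\xi\|^2$ to $\mathcal L''(0)(\xi,\xi)$. Hence the point deforms, through quadratically rigid points, to one which satisfies (D).

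From now on $t=0$. Consider the quadratic map

$$Q:M\to\mathbb R^s/\operatorname{Im}H'(0),\qquad Q(\xi)=\tfrac12H''(0)(\xi,\xi)\ \bmod\ \operatorname{Im}H'(0). \tag{3}$$

The estimate (2) holds if and only if $Q$ is *anisotropic*, that is, $Q(\xi)\ne0$ for $\xi\ne0$. Indeed, if $Q(\xi)=0$, choose $\zeta$ with $H'(0)\zeta=-\frac12H''(0)(\xi,\xi)$; then $H(\varepsilon\xi+\varepsilon^2\zeta)=o(\varepsilon^2)$. Conversely, let $0\ne x_i\to0$ and $H(x_i)=o(\|x_i\|^2)$. Any limit point $\xi$ of $x_i/\|x_i\|$ lies in $M$, and the Taylor formula modulo $\operatorname{Im}H'(0)$ gives $Q(\xi)=0$.

We fix bases and write $Q:\mathbb R^n\to\mathbb R^k$. Here $k$ is the corank, and $d=n-k=m-s$ is the excess of variables over equations. Every anisotropic quadratic map occurs: take $H=Q$. We assume $n\ge1$ and $k\ge2$, the other cases being trivial.

Abnormal multipliers are the nonzero covectors $\lambda$ on $\mathbb R^k$, and $\mathcal L''(0)|_M=2\lambda Q$. Define

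$$\operatorname{ind}Q=\min_{\lambda\ne0}\ \{\text{number of nonpositive eigenvalues of }\lambda Q\}.$$

Condition (D) says that $\operatorname{ind}Q=0$.

Let $\mathcal Q(n,k)$ be the space of anisotropic homogeneous quadratic maps $\mathbb R^n\to\mathbb R^k$. It lies in the space $\mathcal E(n,k)$ of continuous maps $P:\mathbb R^n\to\mathbb R^k$ such that

$$P(ax)=a^2P(x)\quad(a\in\mathbb R),\qquad P(x)\ne0\quad(x\ne0),$$

with the topology of uniform convergence on the unit sphere. Each $P\in\mathcal E(n,k)$ defines a map $\bar P=P/\|P\|:\mathbb RP^{n-1}\to S^{k-1}$. The path components of $\mathcal E(n,k)$ correspond to the homotopy classes of such maps. We denote by $\kappa(P)$ the class of $\bar P$ in the stable cohomotopy group

$$\Pi(n,k)=\varinjlim_N\ [\,\mathbb RP^{n-1}_+\wedge S^N,\ S^{k-1+N}\,].$$

The subscript $+$ denotes an added base point. The *depth* $\operatorname{dep}c$ of $c\in\Pi(n,k)$ is the least $p\in\{0,\dots,n\}$ such that $c$ restricts to zero on the projectivization of a subspace of codimension $p$ in $\mathbb R^n$. The choice of the subspace is immaterial, since the Grassmannian is connected.

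It remains to specify the auxiliary variables. An *orthogonal multiplication* of $\mathbb R^n$ on $\mathbb R^N$ is a linear map $x\mapsto E(x)$ into $N\times N$ matrices such that

$$E(x)^TE(x)=E(x)E(x)^T=\|x\|^2I. \tag{4}$$

Clifford modules provide one for every $n$, with a suitable $N=N(n)\ge1$ (see [7]). Fix one, $E_n$, for each $n$. Let $e$ always denote the first basis vector of the target space. The *suspension* of $P\in\mathcal E(n,k)$ is

$$SP(x,w)=\big(P(x)+\|w\|^2e,\ E_n(x)w\big),\qquad w\in\mathbb R^{N(n)}. \tag{5}$$

If the second component vanishes, then $x=0$ or $w=0$, and the first component then vanishes only at $(0,0)$. Thus $S^r$ maps $\mathcal E(n,k)$ to $\mathcal E(n_r,k_r)$ and $\mathcal Q(n,k)$ to $\mathcal Q(n_r,k_r)$, where

$$n_0=n,\qquad n_{j+1}=n_j+N(n_j),\qquad k_j=n_j-d.$$

Two anisotropic quadratic maps $Q,Q'$ are *stably equivalent* if some suspensions $S^iQ$ and $S^jQ'$ are joined by a path of anisotropic quadratic maps.

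**Theorem 1 (Stable classification of quadratically rigid points)** *Let $n\ge1$, $k\ge2$ and $d=n-k$. Then:*

*i) there is an isomorphism $\sigma:\Pi(n,k)\to\Pi(n_1,k_1)$ which preserves depth and satisfies $\kappa(SP)=\sigma\kappa(P)$ for all $P\in\mathcal E(n,k)$;*

*ii) two maps $Q,Q'\in\mathcal Q(n,k)$ are stably equivalent if and only if $\kappa(Q)=\kappa(Q')$;*

*iii) for every $c\in\Pi(n,k)$ there are $r$ and $Q\in\mathcal Q(n_r,k_r)$ with $\kappa(Q)=\sigma^rc$;*

*iv) the least index of a map stably equivalent to $Q\in\mathcal Q(n,k)$ equals $\operatorname{dep}\kappa(Q)$, and this number is at most $\max\{d+1,0\}$.*

*In particular, $Q$ is stably equivalent to a map which satisfies (D) if and only if $\kappa(Q)=0$.*

**Remark.** Assertion i) is standard in substance. Assertions ii)–iv) appear to be new. They say that, once auxiliary variables are allowed, a quadratic map obeys no topological restriction beyond being even.

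**Proof.**

We shall deduce ii)–iv) from i) and the following Proposition.

**Proposition 1** *Let $P_z\in\mathcal E(n,k)$ depend continuously on a point $z$ of a compact metric space $Z$. Let $0\le p\le n$, and suppose that*

$$P_z(x)=\|x\|^2e\quad\text{whenever }x_1=\dots=x_p=0; \tag{6}$$

*for $p=n$ this is no restriction. Then there are $r$ and a continuous family $F_{z,\tau}\in\mathcal E(n_r,k_r)$, $0\le\tau\le1$, such that:*

*a) $F_{z,0}=S^rP_z$, and $F_{z,1}$ is quadratic for every $z$;*

*b) if $P_z$ is quadratic, then $F_{z,\tau}$ is quadratic for every $\tau$;*

*c) $\langle e,F_{z,1}(x,w)\rangle=\|x\|^2+\|w\|^2$ whenever $x_1=\dots=x_p=0$, where $w$ comprises all the added variables.*

We begin with i), then derive the other assertions, and prove the Proposition last.

*Proof of i).* Write $N=N(n)$ and $E=E_n$. Let $W\cong\mathbb RP^{N-1}$ be the subspace $\{x=0\}$ of $\mathbb RP^{n+N-1}$. By (4), the map

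$$[x:w]\mapsto\big([x],\ E(x)w/\|x\|^2\big)$$

is a homeomorphism of the complement of $W$ onto $\mathbb RP^{n-1}\times\mathbb R^N$, with inverse $([x],u)\mapsto[x:E(x)^Tu]$. Collapsing $W$ therefore gives a map

$$\chi:\mathbb RP^{n+N-1}_+\to\mathbb RP^{n-1}_+\wedge S^N.$$

Since $k\ge2$, we have $\dim W<k+N-2$. The stable cohomotopy of $W$ thus vanishes in degrees $k+N-2$ and $k+N-1$. By the exact sequence of the pair, $\chi^*:\Pi(n,k)\to\Pi(n_1,k_1)$ is an isomorphism.

After a homotopy we may assume $\|P(x)\|=\|x\|^2$. For $\|x\|=1$ and $u=E(x)w$ we have $SP=(P(x)+\|u\|^2e,u)$. Let $\theta(y,u)$ be the unit vector in the direction $(y+\|u\|^2e,u)$, where $y\in S^{k-1}$. Setting $\theta(y,\infty)=e$ makes $\theta$ continuous on $S^{k-1}\times S^N$. The points with $y=e$ or $u=\infty$ are sent into the hemisphere centred at $e$.

Collapse this hemisphere by a map homotopic to the identity. Then $\theta$ induces a map $\bar\theta:S^{k-1}\wedge S^N\to S^{k+N-1}$. Its degree is $\pm1$, because $-e$ has the single, regular, preimage $(-e,0)$. The map $\overline{SP}$ is homotopic to $\bar\theta\circ(\bar P\wedge\mathrm{id})\circ\chi$. Hence $\sigma=(\deg\bar\theta)\chi^*$ satisfies $\kappa(SP)=\sigma\kappa(P)$.

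The same construction applies to each subspace $X\subset\mathbb R^n$, with the multiplication $E|_X$, and commutes with restriction. So $c$ vanishes on the projectivization of $X$ if and only if $\sigma c$ vanishes on that of $X\times\mathbb R^N$. For $X=0$ both restrictions are zero, by dimension. Therefore $\sigma$ preserves depth.

*Proof of ii)–iv).* By the Freudenthal theorem, homotopy classes of maps from a finite complex of dimension at most $2l-2$ to $S^l$ correspond bijectively to stable classes. Fix $j$ with $k_j\ge d+3$. The theorem then applies to maps from $\mathbb RP^{n_j-1}$, and from its projective subspaces, to $S^{k_j-1}$.

By i), stably equivalent maps in $\mathcal Q(n,k)$ have the same $\kappa$. Conversely, let $\kappa(Q)=\kappa(Q')$. Then $S^jQ$ and $S^jQ'$ are joined by a path $P_z$, $z\in[0,1]$, in $\mathcal E(n_j,k_j)$. Apply Proposition 1 with $p=n_j$. The three paths

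$$\tau\mapsto F_{0,\tau},\qquad z\mapsto F_{z,1},\qquad\tau\mapsto F_{1,1-\tau}$$

consist of anisotropic quadratic maps, and together they join $S^{j+r}Q$ to $S^{j+r}Q'$. This proves ii).

For iii), choose $P\in\mathcal E(n_j,k_j)$ with $\kappa(P)=\sigma^jc$. Proposition 1, with $Z$ a point and $p=n_j$, gives a quadratic map with invariant $\sigma^{j+r}c$.

For iv), note that if $\lambda Q'$ is positive definite on a subspace, then $\bar Q'$ sends its projectivization into a hemisphere. Hence $\operatorname{ind}Q'\ge\operatorname{dep}\kappa(Q')$. By i), the right-hand side is the same for all $Q'$ stably equivalent to $Q$. Call it $p$.

The restriction of $\overline{S^jQ}$ to the projective subspace $x_1=\dots=x_p=0$ is stably null-homotopic, hence null-homotopic by the choice of $j$. By homotopy extension, $S^jQ$ is joined in $\mathcal E(n_j,k_j)$ to a map satisfying (6). Proposition 1 gives a quadratic map $Q'$ with $\kappa(Q')=\kappa(S^{j+r}Q)$, and $\operatorname{ind}Q'\le p$ by c). By ii), $Q'$ is stably equivalent to $Q$.

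Finally, a projective subspace of codimension $\max\{d+1,0\}$ in $\mathbb RP^{n-1}$ has dimension less than $k-1$, so every class vanishes on it. This proves iv).

For Proposition 1 we need homogeneous quadratic equations which compute all monomials of even degree. They are supplied by the next Lemma.

**Lemma 1** *Let $\varphi_1,\dots,\varphi_r$ be all the monomials in $x\in\mathbb R^n$ of degrees $2,4,\dots,2D$, listed in order of nondecreasing degree. For each $j$ let $A_j$ be an orthogonal multiplication of $\mathbb R^n$ on $\mathbb R^{N_j}$, and let $u_j\in\mathbb R^{N_j}$ be a unit vector. Let $\eta>0$. There are quadratic forms $q_j(x,w)$, where $w=(w_1,\dots,w_r)$ and $w_j\in\mathbb R^{N_j}$, with the following properties.*

*1) The form $q_j$ is divisible by the variable $x_a$ of least subscript which occurs in $\varphi_j$.*

*2) If $\|x\|=1$, $0\le\tau\le1$ and*

$$A_j(x)w_j=\tau\eta\,q_j(x,w)\,u_j,\qquad j=1,\dots,r, \tag{7}$$

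*then $\|w\|^2\le r\eta^2$. If moreover $\tau=1$, then $q_j(x,w)=\varphi_j(x)$ for all $j$.*

**Proof of Lemma 1.** Let $\epsilon_1,\dots,\epsilon_n$ be the standard basis of $\mathbb R^n$. Introduce the linear forms

$$\ell_{jb}(w)=\eta^{-1}\langle w_j,\ A_j(\epsilon_b)^Tu_j\rangle.$$

If $\deg\varphi_j=2$, put $q_j=\varphi_j(x)$. Otherwise write $\varphi_j=x_ax_b\varphi_i$, where $a$ is the least subscript occurring in $\varphi_j$ and $i<j$, and put

$$q_j(x,w)=x_a\,\ell_{ib}(w).$$

Property 1) is clear.

Suppose that $\|x\|=1$ and (7) holds. By (4),

$$w_j=\tau\eta\,q_j\,A_j(x)^Tu_j.$$

Also by (4), the linear map $x\mapsto A_j(x)^Tu_j$ preserves norms, and hence scalar products. Therefore $\ell_{jb}(w)=\tau q_jx_b$. For $\varphi_j=x_ax_b\varphi_i$ as above, this gives $q_j=\tau x_ax_bq_i$. By induction,

$$q_j(x,w)=\tau^{(\deg\varphi_j)/2-1}\varphi_j(x).$$

In particular $|q_j|\le1$ and $\|w_j\|\le\eta$, and 2) follows. □

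**Proof of Proposition 1.** Put

$$\gamma=\min\{\|P_z(x)\|:\ z\in Z,\ \|x\|=1\}>0,\qquad P^0(x)=(x_{p+1}^2+\dots+x_n^2)\,e.$$

By the Stone–Weierstrass theorem, $P_z-P^0$ can be approximated, with error less than $\gamma/4$ for $z\in Z$ and $\|x\|\le1$, by a polynomial in $x$ whose coefficients are continuous in $z$. Replace this polynomial by its even part; the error does not increase. Then subtract its value at $(0,\dots,0,x_{p+1},\dots,x_n)$. By (6), this value has norm less than $\gamma/4$. We obtain, in the notation of Lemma 1,

$$\Big\|P_z(x)-P^0(x)-\sum_{j=1}^rc_j(z)\varphi_j(x)\Big\|<\frac\gamma2\qquad(\|x\|=1). \tag{8}$$

The coefficients $c_j:Z\to\mathbb R^k$ are continuous, and $c_j=0$ unless $\varphi_j$ contains one of $x_1,\dots,x_p$.

This fixes $r$. Choose $\eta>0$ with $r\eta^2<\gamma/2$. By (5),

$$S^rP_z(x,w)=\Big(P_z(x)+\|w\|^2e,\ \big(E_{n_{j-1}}(x,w_1,\dots,w_{j-1})\,w_j\big)_{j=1}^r\Big).$$

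Apply Lemma 1 to the multiplications $A_j(x)=E_{n_{j-1}}(x,0,\dots,0)$ and any unit vectors $u_j$. Define the quadratic map

$$R_z(x,w)=P^0(x)+\sum_jc_j(z)\,q_j(x,w).$$

Let $F_{z,\tau}$ be the concatenation of the following three homotopies, in each of which $\tau$ runs from $0$ to $1$:

$$\Big(P_z(x)+\|w\|^2e,\ \big(E_{n_{j-1}}(x,(1-\tau)w_1,\dots,(1-\tau)w_{j-1})\,w_j\big)_j\Big), \tag{9}$$

$$\Big(P_z(x)+\|w\|^2e,\ \big(A_j(x)w_j-\tau\eta\,q_j(x,w)u_j\big)_j\Big), \tag{10}$$

$$\Big((1-\tau)P_z(x)+\tau R_z(x,w)+\|w\|^2e,\ \big(A_j(x)w_j-\eta\,q_j(x,w)u_j\big)_j\Big). \tag{11}$$

All these maps are continuous, even and homogeneous of degree two. We check that none of them has a nontrivial zero.

If $x=0$, then $P_z$, $P^0$ and all the $q_j$ vanish. The first component is then $\|w\|^2e$, which is nonzero for $w\ne0$.

If $x\ne0$, we may assume $\|x\|=1$. Suppose that all components except the first vanish.

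- In (9), the matrices acting on the $w_j$ are invertible. So $w=0$, and the first component is $P_z(x)\ne0$.
- In (10), Lemma 1 gives $\|w\|^2<\gamma/2$. So the first component has norm greater than $\gamma/2$.
- In (11), Lemma 1 gives $\|w\|^2<\gamma/2$ and $q_j=\varphi_j(x)$. By (8), the first component differs from $P_z(x)$ by less than $\gamma$, so it is nonzero.

Thus $F_{z,\tau}\in\mathcal E(n_r,k_r)$. The only term in (9)–(11) which may fail to be quadratic is $P_z(x)$, and it is absent at the end of (11). This gives a) and b).

If $x_1=\dots=x_p=0$, then every term $c_jq_j$ vanishes, by property 1) of Lemma 1. Hence $R_z=\|x\|^2e$, which gives c). Proposition 1 and Theorem 1 are proved. □

**Example 1.** Let $n=k\ge2$. By Hopf's theorem, $\Pi(n,n)=H^{n-1}(\mathbb RP^{n-1};\mathbb Z)$. For even $n$ this group is $\mathbb Z$, and $\kappa(Q)$ is half the degree of $Q$. For odd $n$ it is $\mathbb Z/2$, although the degree of $Q$ is then always zero. So there are quadratically rigid points of degree zero which cannot be brought to the form (D), even stably.

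**Example 2.** The bound $d+1$ in iv) is attained for every $d\ge0$. Take

$$Q(x,w)=\big(\|w\|^2-\|x\|^2,\ E_{d+1}(x)w\big),\qquad x\in\mathbb R^{d+1}.$$

Restricting $x$ to a line gives a projective subspace of codimension $d$ and dimension $k-1$. On it, $-e$ has exactly one preimage, which is regular. The restriction of $\bar Q$ is therefore nonzero in cohomology modulo 2, and $\operatorname{dep}\kappa(Q)=d+1$.

## 3 Rigid Points Which Survive Perturbations: Realization of Stable Homotopy Classes

A rigid point which satisfies (D) can be destroyed by an arbitrarily small change of the right-hand sides. If an inequality is active, it suffices to tighten it. If $t=0$, then by Finsler's lemma $\lambda H+C\|H\|^2$ has a positive definite Hessian at the origin for large $C$, and so is nonnegative in a neighborhood of it. The equation $H(x)=-\varepsilon\lambda^T$ has no solution in this neighborhood for $0<\varepsilon<1/C$.

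For $P\in\mathcal E(n,k)$ with $d=n-k\ge0$, let $\alpha(P)$ be the class of $P/\|P\|:S^{n-1}\to S^{k-1}$ in the stable homotopy group of spheres $\pi_d^{\mathrm{st}}$. A nonzero $\alpha(P)$ prevents such a loss of feasibility. We determine all the values that $\alpha$ takes on quadratic maps.

**Theorem 2 (Quadratic realization of stable homotopy classes)** *Let $\beta\in\pi_d^{\mathrm{st}}$, where either $d\ge1$ and $\beta$ is arbitrary, or $d=0$ and $\beta\in\mathbb Z$ is even. Then for some $k\ge2$ there is an anisotropic homogeneous quadratic map $Q:\mathbb R^{k+d}\to\mathbb R^k$ with*

$$\alpha(Q)=\beta,\qquad\operatorname{ind}Q\le d+1.$$

*For $d=0$, odd values of $\alpha(Q)$ do not occur.*

*The origin is a quadratically rigid point of the constraint $Q(x)=0$. If $\beta\ne0$, then for each $\rho>0$ every continuous map which is sufficiently close to $Q$, uniformly on the ball $\|x\|\le\rho$, has a zero in this ball.*

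**Remark.** This answers the question of Baum [8] in all positive stems. We know of no earlier proof for arbitrary classes. By [4], the statement would be false if $Q$ were required to be a Hopf construction on a nonsingular bilinear map.

**Proof.**

We use the Pontryagin–Thom identification of $\pi_d^{\mathrm{st}}$ with the bordism group of closed stably framed $d$-manifolds. The transfer homomorphism

$$\operatorname{tr}:\pi_d^{\mathrm{st}}(\mathbb RP^\infty_+)\to\pi_d^{\mathrm{st}}$$

sends a stably framed manifold $Y$ with a double cover $\tilde Y\to Y$ to the manifold $\tilde Y$ with the lifted framing. The Kahn–Priddy theorem [11, 12] states that *for $d\ge1$ the image of $\operatorname{tr}$ contains the 2-primary component of $\pi_d^{\mathrm{st}}$.*

Trivial covers show that the image also contains $2\pi_d^{\mathrm{st}}$, and hence all elements of odd order. For $d\ge1$ the group $\pi_d^{\mathrm{st}}$ is finite, by Serre's theorem, so $\operatorname{tr}$ is surjective. We need this fact in terms of even maps.

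**Lemma 2** *For $\beta$ as in Theorem 2, there are $k\ge2$ and $P\in\mathcal E(k+d,k)$ with $\alpha(P)=\pm\beta$.*

**Proof of Lemma 2.** For $d=0$ and even $\beta$, take $P(\zeta)=|\zeta|^2(\zeta/|\zeta|)^\beta$ on $\mathbb C=\mathbb R^2$, with $P(0)=0$.

Let $d\ge1$. Choose a stably framed $Y$ and a double cover $\tilde Y$ which represents $\beta$. Choose an orthogonal multiplication $E$ of $\mathbb R^{d+2}$ on $\mathbb R^n$ with $n\ge2d+3$; a direct sum of copies of $E_{d+2}$ will do. Put $k=n-d$. For $x\in\mathbb R^n$, let $x'$ consist of its first $d+2$ coordinates, and let

$$U=\{[x]\in\mathbb RP^{n-1}:\ x'\ne0\}.$$

The double cover is classified by a map $Y\to\mathbb RP^{d+1}\subset U$. As $n-1>2d$, this map is homotopic to an embedding $Y\subset U$. The preimage of $Y$ in $S^{n-1}$ is then $\tilde Y$.

The bundle $T\mathbb RP^{n-1}\oplus\mathbb R$ is the quotient of $TS^{n-1}\oplus\mathbb R=S^{n-1}\times\mathbb R^n$ by the involution $(x,v)\mapsto(-x,-v)$. The invariant formula

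$$(x,v)\mapsto E\big(x'/\|x'\|\big)\,v \tag{12}$$

trivializes it over $U$. Together with the stable framing of $Y$, this gives a stable framing of the normal bundle of $Y$. That bundle has rank $k-1>d+1$, so the stable framing comes from an actual framing. The Pontryagin–Thom construction now yields a map $\mathbb RP^{n-1}\to S^{k-1}$, which we write as $\bar P$ with $P\in\mathcal E(n,k)$.

The class $\alpha(P)$ is represented by $\tilde Y$, stably framed by means of the lifted normal framing and the standard trivialization of $TS^{n-1}\oplus\mathbb R$. Using (12) in place of the standard trivialization gives the framing lifted from $Y$, which represents $\beta$. The two trivializations differ on $\tilde Y$ by the composition

$$\tilde Y\longrightarrow S^{d+1}\xrightarrow{\ E\ }O(n),\qquad x\mapsto E\big(x'/\|x'\|\big).$$

The first arrow is null-homotopic because $\dim\tilde Y=d$. So, up to homotopy, the framings differ by a constant orthogonal matrix, and $\alpha(P)=\pm\beta$. □

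Next we check that auxiliary variables do not change the class.

**Lemma 3** *If $P\in\mathcal E(n,k)$ and $n\ge k\ge2$, then $\alpha(SP)=\pm\alpha(P)$.*

**Proof of Lemma 3.** After a homotopy in $\mathcal E(n,k)$, we may assume that $P$ is smooth away from the origin and that $-e$ is a regular value of $P/\|P\|$ on $S^{n-1}$. Let $V\subset S^{n-1}$ be its framed preimage.

If $SP(x,w)$ is a negative multiple of $e$, then $x\ne0$ by (5), and hence $w=0$. So the preimage of $-e$ for $SP$ is $V\times\{0\}$. At its points the differential of $SP$ is $P'(x)\oplus E_n(x)$. The preimage is thus regular, and its normal framing is that of $V$ supplemented, up to a positive factor, by the columns of $E_n(x)^{-1}$.

Since $k\ge2$, the manifold $V$ misses a point of $S^{n-1}$, and its inclusion in $S^{n-1}$ is null-homotopic. Therefore $x\mapsto E_n(x)^{-1}$ is homotopic on $V$ to a constant map, and the two framed manifolds represent the same stable class up to sign. □

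Now take $P$ from Lemma 2. Proposition 1, with $Z$ a point and $p=n$, gives an anisotropic quadratic map homotopic to $S^rP$. By Theorem 1 iv), it is stably equivalent to a map $Q$ with $\operatorname{ind}Q\le d+1$. By Lemma 3, $\alpha(Q)=\pm\beta$. A reflection of the target space changes the sign of $\alpha(Q)$ and preserves the index, so we can arrange $\alpha(Q)=\beta$.

For $d=0$, the preimage of a regular value of an even map consists of antipodal pairs. The degree is therefore even.

It remains to prove the last assertions. By homogeneity, $\|Q(x)\|\ge\delta\|x\|^2$ with $\delta=\min_{\|x\|=1}\|Q(x)\|>0$, which is (2). Let $\beta\ne0$, and let $\tilde H$ be continuous on the ball $\|x\|\le\rho$ with $\|\tilde H-Q\|<\delta\rho^2$. On the boundary sphere, the linear homotopy from $Q$ to $\tilde H$ avoids zero. If $\tilde H$ had no zero in the ball, its restriction to the boundary would be null-homotopic in $\mathbb R^k\setminus\{0\}$, contradicting $\alpha(Q)\ne0$. □

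**Remark.** Both theorems are stable statements. The number of auxiliary variables depends on the degree of the approximation (8), and we give no bound for it in terms of $n$ and $k$. These variables cannot be dispensed with: an anisotropic quadratic map $\mathbb R^2\to\mathbb R^2$ has degree $0$ or $\pm2$, whereas $\Pi(2,2)=\mathbb Z$. We do not describe the components of $\mathcal Q(n,k)$ for fixed $n$ and $k$, nor the unstable homotopy classes which quadratic maps represent.
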